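\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning to Control Lipschitz Systems\\ without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controllers that cancel unknown dynamics with a learned model are usually certified through a uniform bound on the model error. For Lipschitz dynamics on $\R^d$, such a bound costs exponentially many samples in $d$. We show that the control problem itself is much cheaper. Let $x_{t+1}=f(x_t)+u_t+w_{t+1}$, with an unknown $L$-Lipschitz map $f$ and standard Gaussian disturbances, and suppose that a reference must be tracked for $H$ steps with squared excess error $\eps d$, where $\eps\le1\le L$. We prove that the logarithm of the optimal sample size is $\min\{d,L^2/\eps\}$, up to polylogarithmic factors. For fixed $L$ and $\eps$, the sample size is therefore quasi-polynomial in $d$ and $H$, even for expanding dynamics. Our controller learns the conditional cumulants of its own model error. It then adds a small random input that makes the sum almost exactly Gaussian, so that the closed loop stays on the training distribution. The lower bound uses Gaussian process samples as hard systems.
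\end{abstract}

\section{Introduction}

Learning offers a way to control systems for which no physical model is available. A standard design estimates the unknown dynamics by nonparametric regression and subtracts the estimate through the input. Its guarantees rest on a bound for the model error that holds at every state the system might visit \cite{Lederer2019,Calliess2020,Lederer2023}. If the dynamics are only known to be Lipschitz, such a bound requires exponentially many samples in the dimension of the state. It is not clear whether this cost belongs to the control problem or only to its analysis.

Regression suggests that the cost might be avoidable. Under a Gaussian input distribution, Lipschitz functions can be learned to any fixed mean square accuracy from polynomially many samples \cite{Bizeul2025}. In a closed loop, however, the error at one step moves the input of the next. An error of squared length $\eps d$ is small compared with standard Gaussian noise in $\R^d$, but a shift of this length makes the next state distribution almost singular to the training distribution. The regression guarantee then no longer applies, and transferring it by continuity loses a factor of the Lipschitz constant in every step. To our knowledge, no sample bound that is subexponential in both the dimension and the horizon was known for general dynamics with a Lipschitz constant above one.

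We prove a bound that is quasi-polynomial in both, and we show that its exponent is optimal up to logarithmic factors. The main tool is a result in probability. Any Lipschitz image of a Gaussian vector can be completed, by adding an independent random vector, to a sum that is close to an isotropic Gaussian in total variation. The standard deviation of the sum exceeds the Lipschitz constant only by a polylogarithmic factor, and the added vector depends only on cumulants of logarithmic order. These cumulants can be learned although the model error itself cannot. A controller that applies the completion in every step needs no uniform error bound.

Section~\ref{sec:background} defines the problem and reviews earlier work. Section~\ref{sec:completion} develops the Gaussian completion. Section~\ref{sec:control} presents the controller and the upper and lower bounds. All proofs are in the appendix.

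\section{Background}
\label{sec:background}

\subsection{Learning Control and Sample Complexity}

We consider the system\footnote{Notation: $|\cdot|$ is the Euclidean norm of a vector or of the array of entries of a tensor, $\|\cdot\|_{\op}$ is the operator norm, and $\|Y\|_q=(\E|Y|^q)^{1/q}$. The contraction of a tensor $U$ with the last indices of $T$ is $T[U]$. The letters $G,G',G''$ denote independent standard Gaussian vectors. $\TV$ is the total variation distance, and a random vector stands for its law. Hermite tensors are defined by $e^{\ip{\lambda}{x}-|\lambda|^2/2}=\sum_k\ip{\He_k(x)}{\lambda^{\otimes k}}/k!$. For a multi-index $\alpha$, we write $|\alpha|=\sum_i\alpha_i$, $\He_\alpha(x)=\prod_i\He_{\alpha_i}(x_i)$ and $h_\alpha=\He_\alpha/\sqrt{\alpha!}$. The constants $c,C,C_1,C_2$ and those in $O(\cdot)$ are universal.}
\begin{align}
\label{eq:sys}
x_{t+1}=f(x_t)+u_t+w_{t+1},\qquad x_0=r_0+w_0,\qquad t=0,\dots,H-1,
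\end{align}
with state $x_t\in\R^d$, input $u_t\in\R^d$ and a given reference $r_0,\dots,r_H\in\R^d$.

\begin{assumption}
\label{ass:main}
The unknown map $f:\R^d\to\R^d$ satisfies $|f(x)-f(x')|\le L|x-x'|$ for a known $L\ge1$. The disturbances $w_t$ are independent with law $\N(0,I)$.
\end{assumption}

Other isotropic noise levels reduce to this one by rescaling the state, which leaves $L$ unchanged. A learner queries $n$ states $x$, possibly adaptively, and observes $y=f(x)+w$ with fresh noise $w\sim\N(0,I)$ for each. It then runs a policy on \eqref{eq:sys}. The policy may be randomized and may use all past states. A controller that knows $f$ achieves $x_t=r_t+w_t$, and no controller can cancel $w_t$. We therefore measure the excess error
\[
m_t=x_t-r_t-w_t=f(x_{t-1})+u_{t-1}-r_t .
\]

\begin{definition}
Let $\eps>0$ and $\delta\in(0,1)$. The sample complexity $n^*$ is the smallest $n$ for which some learner guarantees, for every $f$ satisfying Assumption~\ref{ass:main},
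\begin{align}
\label{eq:goal}
P\left(|m_t|^2\le\eps d\ \text{ for all } t=1,\dots,H\right)\ge1-\delta .
\end{align}
The probability is over the data, the randomization and the disturbances.
\end{definition}

Since $\E|w_t|^2=d$, a small $\eps$ asks for nearly optimal tracking. A large $\eps$ only asks that the state does not escape. We write $\beps=\min\{\eps,1\}$.

A model with uniform error $\sqrt{\eps d}$ in a large enough ball around each $r_t$ would achieve \eqref{eq:goal}, but it is expensive. The ball of radius $\sqrt d$ contains $2^d$ points with mutual distances at least $\sqrt d/2$. Place a cone of slope $L$, radius $\sqrt d/4$ and random sign at one of them, chosen at random. Then $n$ queries find the cone with probability at most $n2^{-d}$. Hence even a uniform error below $L\sqrt d/4$, with probability $3/4$, requires $2^{d-1}$ queries.

\subsection{Related Work}

Systems of the form \eqref{eq:sys} are a basic model in nonparametric adaptive control. Kernel estimators give asymptotically optimal tracking under a contraction condition \cite{Portier2000}. For a single trajectory with worst-case disturbances, Xie and Guo \cite{Xie2000} determine which Lipschitz constants feedback can handle in one dimension, and vector-valued systems are studied in \cite{Liu2026}. Tracking guarantees based on uniform error bounds are available for Lipschitz interpolation \cite{Calliess2020} and for Gaussian process regression \cite{Lederer2019,Lederer2023}.

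In reinforcement learning, guarantees for Lipschitz models scale with covering numbers of the state space \cite{Kakade2003,Ortner2012}, which are exponential in $d$. Smaller bounds are known when the dynamics are linear in known features \cite{Mania2022}, or are described by a kernel with small information gain \cite{Kakade2020,Flynn2026}. These assumptions are much stronger than Assumption~\ref{ass:main}.

For a single step, our problem is regression under a Gaussian measure. The method of estimating low-degree coefficients goes back to \cite{Linial1993}, and its performance for Lipschitz functions is analyzed in \cite{Bizeul2025}. We use this estimator, so the new part of our upper bound is the passage from one step to many. The compounding of regression errors in closed loop is well known in imitation learning \cite{Simchowitz2025}. Noise injection is a common remedy there \cite{Laskey2017}. In particular, Block et al.~\cite{Block2023} feed a noisy copy of the state to the policy, as we do. Their analysis relies on stabilizing low-level controllers, which are not available here.

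The completion has several precedents. By Cram\'er's theorem \cite{Cramer1936}, a sum of two independent vectors is exactly Gaussian only if both terms are, so an approximation error is unavoidable. Approximate conversions of scalar non-Gaussian noise into Gaussian noise are constructed in \cite{Lou2024}. Matching cumulants with a polynomial of a Gaussian vector is the idea of the Cornish--Fisher expansion, which Davie \cite{Davie2014} uses for couplings in fixed dimension. Our passage from cumulants to total variation is a variant of the cumulant expansion in Stein's method \cite{Barbour1986}. Fathi \cite{Fathi2021} obtains Gaussian approximations from matching moments and a Poincar\'e inequality. Bounds on tensor contractions through operator norms appear in \cite{Mingo2012,Bandeira2025}. What we add is a completion for arbitrary Lipschitz images, with dependent coordinates, at a cost that is only polylogarithmic in $d$.

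\section{Gaussian Completion of Model Errors}
\label{sec:completion}

Let $S$ be a small random vector, which will later be the model error. We look for an independent vector $\xi$ such that $S+\xi$ is nearly Gaussian. Cumulants add under independent sums, so the higher cumulants of $\xi$ should be the negatives of those of $S$. We first bound the cumulants of $S$ in a suitable norm. We then show that every small family of tensors is realized by some $\xi$, and finally that matching logarithmically many orders is enough.

\subsection{Dimension-Free Bounds for Cumulants}

For a random vector $S$ with finite moments of all orders, define symmetric tensors $\kappa_m(S)$ through the formal power series
\[
\log\E e^{\ip{\lambda}{S}}=\sum_{m\ge1}\ip{\kappa_m(S)}{\lambda^{\otimes m}} .
\]
These are the usual cumulants divided by $m!$. In particular, $\kappa_2(G)=I/2$. Splitting the indices of a tensor $T$ of order $m\ge2$ into two nonempty groups turns it into a matrix. We denote the largest operator norm of these matrices by $\|T\|_*$. We have $\|T\|_*\le|T|$, and symmetrization does not increase $\|T\|_*$.

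\begin{theorem}
\label{thm:cumulants}
Let $S=F(G)$, where $F:\R^d\to\R^d$ is $\rho$-Lipschitz. Then $\|\kappa_m(S)\|_*\le\rho^m$ for all $m\ge2$.
\end{theorem}

The choice of norm matters. Already for independent coordinates, $|\kappa_m(S)|$ grows like $\sqrt d$. This is why adding plain Gaussian noise of polylogarithmic variance does not make $S$ Gaussian in total variation.

\subsection{Random Vectors with Prescribed Cumulants}

Fix an integer $p\ge\max\{2,\log d\}$ and put $\theta=1/(12p)$. For a family $T=(T_2,\dots,T_p)$ of symmetric tensors, where $T_m$ has order $m$, define
\[
\|T\|_\theta=\sum_{m=2}^p\theta^{-m}\|T_m\|_*,\qquad
Q_T(x)=x+\sum_{m=2}^pT_m[\He_{m-1}(x)] .
\]

\begin{theorem}
\label{thm:prescribed}
For every family $B$ with $\|B\|_\theta\le1/2$, there is a unique family $T=T(B)$ with $\|T\|_\theta\le1$ such that
\[
\kappa_1(Q_T(G))=0,\qquad \kappa_2(Q_T(G))=\tfrac12I+B_2,\qquad \kappa_m(Q_T(G))=B_m\quad(3\le m\le p).
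\]
Moreover, $\big\|\,\|\nabla Q_T(G)\|_{\op}\big\|_{4p}\le2$.
\end{theorem}

No sign condition is imposed on $B$, so the negatives of cumulants are admissible. The family $T(B)$ is the limit of an explicit fixed point iteration that converges geometrically.

\subsection{From Cumulants to Total Variation}

Given symmetric tensors $\hat\kappa=(\hat\kappa_1,\dots,\hat\kappa_p)$, put $B=-(\hat\kappa_2,\dots,\hat\kappa_p)$ and define the completion
\begin{align}
\label{eq:xi}
\xi(\hat\kappa)=-\hat\kappa_1+Q_{T(B)}(G')+20\sqrt p\,G'' .
\end{align}
If $\|B\|_\theta>1/2$, we set $\xi(\hat\kappa)=0$.

\begin{theorem}
\label{thm:completion}
Let $S=F(G)$, where $F:\R^d\to\R^d$ is $(\theta/3)$-Lipschitz. Suppose that $|\hat\kappa_m-\kappa_m(S)|\le\theta^p/8$ for $m=1,\dots,p$. Then
\[
\TV\Big(S+\xi(\hat\kappa),\ \N\big(0,(1+400p)I\big)\Big)\le2\sqrt d\,2^{-p}.
\]
\end{theorem}

After rescaling, the theorem completes any $\rho$-Lipschitz image of a Gaussian vector, with error $\delta$, to an isotropic Gaussian of standard deviation $O(\rho\log^{3/2}(2d/\delta))$. Matching cumulants alone would not give this, since a finitely supported law can match any finite number of them. The proof also uses the derivative bound in Theorem~\ref{thm:prescribed}.

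\section{Tracking Guarantees for Unknown Lipschitz Systems}
\label{sec:control}

Theorem~\ref{thm:completion} should not be applied to $f(x_t)$ directly, because the variance of the state would then grow in every step. We apply it conditionally on a slightly noisy copy of the state. Given this copy, the state is a Gaussian vector with small variance, so $f(x_t)$ is a Lipschitz image with a small constant. The noise also makes the conditional moments smooth functions of the copy, which can be learned very accurately. Section~\ref{subsec:design} describes the resulting controller, and Section~\ref{subsec:analysis} analyzes it.

\subsection{Learning and Control Design}
\label{subsec:design}

We use the parameters
\begin{align}
\label{eq:params}
p=\left\lceil\log_2\frac{8dH^2L}{\beps\delta}\right\rceil,\qquad
s=\frac{\beps d}{2d+4p},\qquad
a^2=\frac{s}{1+400p},\qquad
\tau=\frac{a^2\theta^2}{18L^2},
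\end{align}
with $\theta=1/(12p)$ as before, and
\[
K=\left\lceil\frac{C_1p^2}{\tau}\right\rceil,\qquad N=\left\lceil e^{C_2p^2}\right\rceil\binom{d+K}{d}.
\]
The controller aims at $m_t\sim\N(0,sI)$. The tracking error $x_t-r_t$ then has the law $\N(0,\sigma_t^2I)$, where $\sigma_0^2=1$ and $\sigma_t^2=1+s$ for $t\ge1$.

For each $t<H$, the learner draws fresh points $X_0,\dots,X_N\sim\N(0,I)$ and obtains labels $y_i$ by querying $r_t+\sigma_tX_i$. It uses $b_t=y_0$ for centering and considers the map
\[
F_t(x)=\frac{f(r_t+\sigma_tx)-b_t}{a}.
\]
The conditional moments $M_\alpha(z)=\E\, F_t(\sqrt{1-\tau}\,z+\sqrt\tau\,G)^\alpha$, $1\le|\alpha|\le p$, are estimated by
\begin{align}
\label{eq:estimator}
\hat M_\alpha(z)=\sum_{|\nu|\le K}(1-\tau)^{|\nu|/2}\,h_\nu(z)\,\frac1N\sum_{i=1}^N\frac{\He_\alpha(y_i-b_t)}{a^{|\alpha|}}\,h_\nu(X_i).
\end{align}
Using $\He_\alpha$ in place of a monomial removes the bias caused by the label noise. Let $\hat\kappa^t(z)$ be the tensors obtained by inserting the numbers $\hat M_\alpha(z)$ into the formula for cumulants in terms of moments.

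At time $t$, the controller draws $G_t\sim\N(0,I)$ and applies
\begin{align}
\label{eq:policy}
Z_t=\sqrt{1-\tau}\,\frac{x_t-r_t}{\sigma_t}+\sqrt\tau\,G_t,\qquad
u_t=r_{t+1}-b_t+a\,\xi\big(\hat\kappa^t(Z_t)\big),
\end{align}
with fresh Gaussian vectors in \eqref{eq:xi}. The term $-b_t-a\hat\kappa_1^t$ is the usual cancellation of the dynamics by a learned model. The other terms of $\xi$ complete the error of this model to a Gaussian vector.

\subsection{Sample Complexity Analysis}
\label{subsec:analysis}

\begin{theorem}
\label{thm:upper}
For suitable $C_1$ and $C_2$, the learner \eqref{eq:estimator}, \eqref{eq:policy} satisfies \eqref{eq:goal} for every reference and every system satisfying Assumption~\ref{ass:main}. It makes $n=H(N+1)$ nonadaptive queries, and
\[
\log n\le C\,p^6\min\left\{d,\frac{L^2}{\beps}\right\}.
\]
\end{theorem}

For fixed $L$ and $\eps$, this is $n\le\exp(O(\log^6(2dH/\delta)))$. The learned model may be poor on most of the state space, since the closed loop is unlikely to visit the states where it is.

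\begin{remark}
Queries can be replaced by trajectories from a fixed reset state $x^\circ$. Estimate $f(x^\circ)$ by the mean $\hat f$ of $\lceil nd/\delta^2\rceil$ runs of one step. The input $r_t-\hat f+\sqrt{\sigma_t^2-1}\,G$ then produces a state with law $\N(r_t+f(x^\circ)-\hat f,\sigma_t^2I)$, and one more step gives its label. By Pinsker's inequality, the law of the whole data set changes by at most $\delta/2$ in total variation.
\end{remark}

The next theorem shows that the dependence of the exponent on $L$ and $\eps$ is necessary.

\begin{theorem}
\label{thm:lower}
Let $J=1+\lceil\log_4(\eps/\beps)\rceil$, $H\ge J$ and $\delta\le1/2$. For a sufficiently small $c>0$, let $k$ be an integer with
\[
J\le k\le cd,\qquad k\log(2k)\le\frac{cL^2}{\beps J^2}.
\]
Then $n^*>(d/k)^{k/4}$ for every reference. This holds even if queries are answered without noise.
\end{theorem}

For $\eps\le1$ we have $J=1$, and the obstruction is regression. For large $\eps$, the bound weakens only through $J=O(\log\eps)$. Thus, merely keeping the state in a large ball already requires an exponent of nearly $L^2$. The hard systems are sums of Gaussian process samples with geometrically increasing length scales, and the error at each scale carries the state to the next one. The two theorems together determine the exponent up to logarithmic factors.

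\begin{corollary}
Let $\eps\le1$, $\delta\le1/2$ and $D=\min\{d,L^2/\eps\}$, with $p$ as in \eqref{eq:params}. If $D\ge Cp$, then
\[
\frac{D}{Cp}\le\log n^*\le Cp^6D .
\]
\end{corollary}

The lower bound is Theorem~\ref{thm:lower} with $k=\lfloor cD/p\rfloor$, for which $\log(2k)\le p$. In particular, for $H$ and $1/\delta$ polynomial in $d$, an exponential sample size is needed only when $L^2/\eps$ reaches $d$ up to logarithmic factors.

\section{Conclusion}

We have determined the logarithm of the sample complexity of tracking control for unknown Lipschitz systems, up to polylogarithmic factors. For a fixed Lipschitz constant and accuracy, quasi-polynomially many samples suffice, whereas a uniformly accurate model needs exponentially many. The result assumes full actuation, Gaussian disturbances and access to queries or resets, and its constants are too large for practical use. For fixed $L$ and $\eps$, our lower bound is polynomial in $d$ while the upper bound is quasi-polynomial. We do not know whether a polynomial number of samples suffices.

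\appendix

\section{Proof of Theorem~\ref{thm:cumulants}}

We begin with standard properties of Appell polynomials, which are used again in Appendix~\ref{app:completion}. Let $V$ be a random vector with finite moments of all orders, and let $\mathcal M(\lambda)=\E e^{\ip{\lambda}{V}}$ as a formal power series. Define symmetric tensors $A_k(x)$ by
\begin{align}
\label{eq:appell}
\frac{e^{\ip{\lambda}{x}}}{\mathcal M(\lambda)}=\sum_{k\ge0}\ip{A_k(x)}{\lambda^{\otimes k}} .
\end{align}
For a symmetric tensor $U$ of order $k$, put $P_U(x)=\ip{A_k(x)}{U}$. This is a polynomial of degree at most $k$, and $P_U=U$ if $k=0$.

\begin{lemma}
\label{lem:appell}
If $k\ge1$, then $\E P_U(V)=0$ and $\partial_iP_U=P_{U[e_i]}$. For every $k\ge0$,
\[
\E[V P_U(V)]=(k+1)\,\kappa_{k+1}(V)[U].
\]
\end{lemma}

\begin{proof}
By linearity it suffices to take $U=\lambda^{\otimes k}$. The left side of \eqref{eq:appell} has expectation one at $x=V$. Differentiating it in $x_i$ multiplies it by $\lambda_i$. Its product with $V$ has expectation $\nabla\log\mathcal M(\lambda)$. Comparing homogeneous parts gives the three claims.
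\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cumulants}]
Take $V=S$. The Gaussian Poincar\'e inequality and the chain rule give $\mathrm{Var}\,q(S)\le\rho^2\E|\nabla q(S)|^2$ for every polynomial $q$. By Lemma~\ref{lem:appell} and induction on the order $k$ of $U$,
\[
\E P_U(S)^2\le\rho^2\sum_i\E P_{U[e_i]}(S)^2\le\rho^{2k}|U|^2 .
\]
By the Cauchy--Schwarz inequality, the $d^k\times d^l$ matrix $W_{kl}=\E[A_k(S)\otimes A_l(S)]$ therefore has operator norm at most $\rho^{k+l}$. Multiplying two copies of \eqref{eq:appell} and taking expectations yields
\[
\frac{\mathcal M(\lambda+\mu)}{\mathcal M(\lambda)\mathcal M(\mu)}=1+\sum_{k,l\ge1}\ip{W_{kl}}{\lambda^{\otimes k}\otimes\mu^{\otimes l}} .
\]
Take logarithms and compare the terms of degree $k\ge1$ in $\lambda$ and $l\ge1$ in $\mu$. With $m=k+l$, we obtain the matrix identity
\[
\binom mk\kappa_m(S)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}
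\sum_{\substack{k_1+\dots+k_j=k\\ l_1+\dots+l_j=l}}
\mathrm{Sym}_k\,(W_{k_1l_1}\otimes\dots\otimes W_{k_jl_j})\,\mathrm{Sym}_l .
\]
Here all $k_i,l_i$ are positive, and $\mathrm{Sym}_k$ is the orthogonal projection onto symmetric tensors. Each matrix on the right has operator norm at most $\rho^m$. The number of terms is
\[
\sum_j\binom{k-1}{j-1}\binom{l-1}{j-1}=\binom{m-2}{k-1}\le\binom mk .
\]
Since $\kappa_m(S)$ is symmetric, this covers every splitting of its indices.
\end{proof}

\section{Proof of Theorem~\ref{thm:prescribed}}

The norm $\|\cdot\|_*$ is submultiplicative under the contractions that we need.

\begin{lemma}
\label{lem:contraction}
Let $W$ be obtained by contracting at least one index of a tensor $U$ with an index of a tensor $V$, in such a way that both $U$ and $V$ keep a free index. Then $\|W\|_*\le\|U\|_*\|V\|_*$.
\end{lemma}

\begin{proof}
Split the free indices into nonempty groups of inputs and outputs. Both tensors have a free index and both groups are nonempty. Hence, after exchanging $U$ and $V$ if necessary, $U$ has an input and $V$ has an output. View $U$ as a map from its inputs to its outputs and the contracted indices. View $V$ as a map from its inputs and the contracted indices to its outputs. Both are splittings into nonempty groups. Up to a permutation of indices, the matrix of $W$ is $(\mathrm{Id}\otimes V)(U\otimes\mathrm{Id})$.
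\end{proof}

We also use the diagram formula \cite{Peccati2011}. The expectation of a product of entries of $\He_{k_1}(G),\dots,\He_{k_j}(G)$ is a sum over all perfect matchings of their indices that never pair two indices of the same factor. Each matching contributes the product of the Kronecker deltas of its pairs. The joint cumulant is the same sum, restricted to matchings that connect all $j$ factors.

\begin{proof}[Proof of Theorem~\ref{thm:prescribed}]
We first compute the cumulants of $Q_T(G)$. For every polynomial $q$ we have $\E[e^{\ip{\lambda}{G}}q(G)]=e^{|\lambda|^2/2}\E q(G+\lambda)$. Applying this to the powers of $\ip{\lambda}{Q_T(x)-x}$ gives the identity of formal power series
\[
\log\E e^{\ip{\lambda}{Q_T(G)}}=\frac{|\lambda|^2}2+\sum_{j\ge1}\frac{\mathrm{cum}_j(Y_\lambda)}{j!},\qquad
Y_\lambda=\sum_{m=2}^p\ip{T_m}{\lambda\otimes\He_{m-1}(G+\lambda)},
\]
where $\mathrm{cum}_j$ is the usual $j$th cumulant of a scalar variable. The tensor $\He_{m-1}(G+\lambda)$ is the sum, over all subsets of its indices, of the Hermite tensor of $G$ on that subset times $\lambda$ on each other index. Hence the term $j=1$ equals $\sum_m\ip{T_m}{\lambda^{\otimes m}}$.

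For $j\ge2$, the diagram formula expresses $\mathrm{cum}_j(Y_\lambda)$ as a sum over orders $m_1,\dots,m_j$ and over partial matchings of the indices of $T_{m_1},\dots,T_{m_j}$. These matchings leave the first index of each tensor free, pair only indices of different tensors, and connect all tensors. Matched indices are contracted with each other, and free indices are contracted with $\lambda$. A matching with $\ell\ge1$ pairs has degree $k=\sum_im_i-2\ell\ge j$ in $\lambda$. Therefore $\kappa_1(Q_T(G))=0$ and
\begin{align}
\label{eq:cumQ}
\kappa_k(Q_T(G))=\tfrac12I\,\mathbf 1_{\{k=2\}}+T_k+R_k(T),\qquad 2\le k\le p,
\end{align}
where $R_k(T)$ is the sum of the symmetrized contractions of degree $k$ with $j\ge2$, each with weight $1/j!$.

We next show that $R=(R_2,\dots,R_p)$ is a contraction. In a connected matching, the tensors can be added one at a time so that each is joined to an earlier one. Their first indices stay free, so Lemma~\ref{lem:contraction} applies at every step. The norm of the result, multiplied by $\theta^{-k}$, is thus at most
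\[
\theta^{2\ell}\prod_{i=1}^j\theta^{-m_i}\|T_{m_i}\|_* .
\]
Put $M=\sum_im_i$. Only terms with $j\le k\le p$ occur, so $M\le p+2\ell$ and $2\ell\le M\le p^2$. It follows that $M^2/\ell\le2p^2+8\ell\le6p^2$. For given orders, the number of contributing matchings with $\ell$ pairs is therefore at most
\[
\frac{(M^2/2)^\ell}{\ell!}\le\left(\frac{eM^2}{2\ell}\right)^\ell\le(9p^2)^\ell .
\]
Each contraction is multilinear in its $j$ tensors, and $9p^2\theta^2=1/16$. For $\|T\|_\theta,\|T'\|_\theta\le1$, replacing one tensor at a time and summing over the orders gives
\[
\|R(T)-R(T')\|_\theta\le\sum_{j\ge2}\frac j{j!}\sum_{\ell\ge1}16^{-\ell}\,\|T-T'\|_\theta\le\tfrac12\|T-T'\|_\theta .
\]
Since $R(0)=0$, the map $T\mapsto B-R(T)$ is a contraction of the closed unit ball into itself. By \eqref{eq:cumQ}, its unique fixed point is the required family.

It remains to bound the Jacobian. We have $\nabla Q_T(G)=I+\sum_m(m-1)D_m$, with the symmetric matrices $D_m=T_m[\He_{m-2}(G)]$. Put $q=4p$. By the diagram formula, $\E D_m^q$ is a sum of at most $(qp)^{q(m-2)/2}=(2p)^{q(m-2)}$ contractions of $q$ copies of $T_m$. Build each contraction in the order of the matrix product. At every step, the row index of the first copy and the column index of the new copy are free. By Lemma~\ref{lem:contraction}, each term has operator norm at most $\theta^{mq}$. Hence
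\[
\E\|D_m\|_{\op}^q\le\operatorname{tr}\E D_m^q\le d\,\big((2p)^{m-2}\theta^m\big)^q .
\]
Since $d^{1/q}\le e^{1/4}$ and $2p\theta=1/6$, we conclude that
\[
\big\|\,\|\nabla Q_T(G)\|_{\op}\big\|_q\le1+e^{1/4}\theta^2\sum_{m\ge2}(m-1)6^{-(m-2)}\le2 . \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:completion}}
\label{app:completion}

A polynomial image of a Gaussian vector need not satisfy a Poincar\'e inequality. The following substitute is enough.

\begin{lemma}
\label{lem:iterated}
Let $V=\Psi(G)\in\R^d$, where $G$ has any finite dimension, $\Psi$ is the sum of a Lipschitz map and a polynomial map, and $\big\|\,\|\nabla\Psi(G)\|_{\op}\big\|_{4p}\le3$. Let $g:\R^d\to\R^d$ be smooth with bounded $\nabla^pg$, and suppose that $\E\nabla^kg(V)=0$ for $0\le k<p$. Then $\|g(V)\|_2\le7^p\sup_x|\nabla^pg(x)|$.
\end{lemma}

\begin{proof}
Pisier's inequality \cite{Pisier1986} states that
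\[
\|\Gamma(G)-\E\Gamma(G)\|_q\le\frac\pi2\|\nabla\Gamma(G)G'\|_q
\]
for $q\ge1$ and integrable, locally Lipschitz maps $\Gamma$ between Euclidean spaces. For a fixed matrix $A$ and $q\le4$, we have $\|AG'\|_q\le3^{1/4}|A|$. Define $q_k\in[2,4]$ by $1/q_k=1/2-k/(4p)$ for $0\le k\le p$. Apply these two facts to $\Gamma=(\nabla^kg)\circ\Psi$, and then use H\"older's inequality. For $k<p$ this gives
\[
\|\nabla^kg(V)\|_{q_k}\le\frac\pi2\,3^{1/4}\cdot3\,\|\nabla^{k+1}g(V)\|_{q_{k+1}}\le7\,\|\nabla^{k+1}g(V)\|_{q_{k+1}} .
\]
Combining these $p$ inequalities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:completion}]
Theorem~\ref{thm:cumulants} gives
\[
\|B\|_\theta\le\sum_{m\ge2}3^{-m}+\frac18\sum_{m=2}^p\theta^{p-m}\le\frac16+\frac14<\frac12,
\]
so Theorem~\ref{thm:prescribed} applies. Let $V=S-\hat\kappa_1+Q_{T(B)}(G')$. As a function of $(G,G')$, it satisfies the hypothesis of Lemma~\ref{lem:iterated}. The Gaussian Poincar\'e inequality gives $\|V-\E V\|_2\le3\sqrt d$. By independence,
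\begin{align}
\label{eq:matched}
\left|\kappa_m(V)-\tfrac12I\,\mathbf 1_{\{m=2\}}\right|\le\theta^p/8,\qquad 1\le m\le p .
\end{align}

Let $\varphi$ be the indicator of a Borel set and put $\beta=20\sqrt p$. For $\omega\in[0,1]$, define
\[
\chi_\omega(x)=\E\varphi\big(x+\sqrt{\beta^2+1-\omega^2}\,G''\big),\qquad \psi(\omega)=\E\chi_\omega(\omega V).
\]
We must bound $|\psi(1)-\psi(0)|$. Gaussian integration by parts, together with $\E\ip{\He_m(G)}{U}^2=m!|U|^2$ for symmetric $U$, gives
\begin{align}
\label{eq:smooth}
|\nabla^m\chi_\omega(x)|\le\sqrt{m!}\,\beta^{-m}\le14^{-m},\qquad 1\le m\le p+1 .
\end{align}
The last step uses $\beta\ge14\sqrt{p+1}$. With $g(x)=(\nabla\chi_\omega)(\omega x)$, the heat equation yields
\begin{align}
\label{eq:derivative}
\psi'(\omega)=\E\ip{V}{g(V)}-\omega\,\E(\Delta\chi_\omega)(\omega V).
\end{align}

We approximate $g$ by Appell polynomials of $V$. Let $q$ be the polynomial map with components
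\[
q_i=\sum_{k=0}^{p-1}P_{\E\nabla^kg_i(V)} .
\]
By Lemma~\ref{lem:appell}, $\E\nabla^kP_U(V)$ equals $U$ if $k$ is the order of $U$, and vanishes otherwise. Hence $\E\nabla^k(g-q)(V)=0$ for $k<p$, while $\nabla^pq=0$. Lemma~\ref{lem:iterated} and \eqref{eq:smooth} imply
\[
|\E\ip{V}{(g-q)(V)}|=|\E\ip{V-\E V}{(g-q)(V)}|\le3\sqrt d\cdot7^p\cdot14^{-(p+1)}\le\sqrt d\,2^{-p}.
\]
The last identity of Lemma~\ref{lem:appell} gives
\[
\E\ip{V}{q(V)}=\sum_{m=1}^pm\,\omega^{m-1}\ip{\kappa_m(V)}{\E(\nabla^m\chi_\omega)(\omega V)} .
\]
The part $I/2$ of $\kappa_2(V)$ cancels the Laplacian in \eqref{eq:derivative}. By \eqref{eq:matched} and \eqref{eq:smooth}, the other terms add up to at most $\theta^p\le2^{-p}$ in absolute value. Thus $|\psi'(\omega)|\le2\sqrt d\,2^{-p}$, and the theorem follows by integration.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

The main step is to show that one round of the controller preserves the Gaussian law.

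\begin{lemma}
\label{lem:step}
For suitable $C_1$ and $C_2$, the following holds for each $t<H$. Suppose that \eqref{eq:policy} is applied to a state $x_t\sim\N(r_t,\sigma_t^2I)$ that is independent of the data and the randomization for time $t$. Then $\TV(m_{t+1},\N(0,sI))\le5\sqrt d\,2^{-p}$.
\end{lemma}

\begin{proof}
By \eqref{eq:params}, the numbers $d$, $L$, $1/a$ and $1/\tau$ are at most $e^{O(p)}$. We repeatedly use $\|G\|_q\le\sqrt{dq}$ for $q\ge2$.

\emph{Reduction to cumulants.} The vectors $X=(x_t-r_t)/\sigma_t$ and $Z=Z_t$ are standard Gaussian and independent of the data. Given $Z=z$, the vector $X$ has the law of $\sqrt{1-\tau}\,z+\sqrt\tau\,G$. Given $Z$ and the data, $S=F_t(X)$ is therefore a Lipschitz image of $G$ with constant
\[
L\sigma_t\sqrt\tau/a\le\theta/3,
\]
because $\sigma_t^2\le2$. Its moments are $M_\alpha(z)$. Moreover $m_{t+1}=a(S+\xi)$, where $S$ and $\xi$ are conditionally independent. Suppose that
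\begin{align}
\label{eq:good}
|\hat\kappa^t_m(z)-\kappa_m(S)|\le\theta^p/8,\qquad 1\le m\le p .
\end{align}
Then Theorem~\ref{thm:completion} shows that the conditional law of $m_{t+1}$ is within $2\sqrt d\,2^{-p}$ of $\N(0,sI)$. It suffices to prove that \eqref{eq:good} fails with probability at most $3\cdot2^{-p}$.

\emph{Reduction to moments.} We have $\E|b_t-f(r_t)|^2\le(2L^2+1)d$. By Markov's inequality, $|b_t-f(r_t)|\le e^{O(p)}$ except with probability $2^{-p}$. Condition on such a value of $b_t$. Then $|F_t(x)|\le e^{O(p)}(1+|x|)$. Similarly, $|Z|^2\le2^pd$ except with probability $2^{-p}$. There is a number $1\le A\le e^{O(p)}$ such that $|M_\alpha(z)|\le A^{|\alpha|}$ for all such $z$ and all $|\alpha|\le p$.

Each entry of $\kappa_m$ is a sum over the at most $m^m$ partitions of its indices. A partition with $j$ blocks contributes a product of $j$ moments of total order $m$, with a coefficient of absolute value $(j-1)!/m!\le1$. If every moment is estimated within $\zeta\le1$, each product changes by at most $A^m((1+\zeta)^m-1)\le(2A)^m\zeta$. The left side of \eqref{eq:good} is then at most $(2p\sqrt d\,A)^p\zeta$. We can therefore fix an accuracy $\zeta\ge e^{-O(p^2)}$ that implies \eqref{eq:good}, independently of $C_1$ and $C_2$.

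\emph{Estimation of the moments.} The polynomials $h_\nu$ form an orthonormal basis for $\N(0,I)$, and Mehler's formula gives
\[
M_\alpha=\sum_\nu(1-\tau)^{|\nu|/2}\,\E[F_t(G)^\alpha h_\nu(G)]\,h_\nu .
\]
Put $U_i=a^{-|\alpha|}\He_\alpha(y_i-b_t)$. Since $\E\He_\alpha(x+G)=x^\alpha$, we have $\E[U_i\mid X_i]=F_t(X_i)^\alpha$. The coefficients in \eqref{eq:estimator} are thus unbiased, and
\begin{align}
\label{eq:risk}
\E\big(\hat M_\alpha(Z)-M_\alpha(Z)\big)^2\le e^{-\tau K}\|F_t(G)^\alpha\|_2^2+\frac1N\sum_{|\nu|\le K}\|U_1h_\nu(X_1)\|_2^2 .
\end{align}
The first term is at most $e^{-C_1p^2+O(p^2)}$. Fix $C_1$ so that it is at most $\eta/2$, where $\eta=\zeta^22^{-p}(d+1)^{-p}$. Then $K\le e^{O(p)}$.

Gaussian hypercontractivity \cite{Janson1997} states that $\|h_\nu(G)\|_q\le(q-1)^{|\nu|/2}$ for $q\ge2$. For $q=2+2/K$ and $|\nu|\le K$, this is at most $e$. H\"older's inequality gives $\|U_1h_\nu(X_1)\|_2\le e\|U_1\|_{2K+2}$. The representation $\He_\alpha(y)=\E(y+\mathrm iG)^\alpha$ implies
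\[
\|U_1\|_{2K+2}\le a^{-p}\,\big\|1+|y_1-b_t|+|G|\big\|_{(2K+2)p}^p\le e^{O(p^2)} .
\]
The sum in \eqref{eq:risk} has $\binom{d+K}d$ terms, so the second term is at most $e^{-C_2p^2+O(p^2)}$. Fix $C_2$ so that it is at most $\eta/2$. There are at most $(d+1)^p$ multi-indices $\alpha$. By Markov's inequality, all moments are estimated within $\zeta$ except with probability $2^{-p}$. The three exceptional events have total probability at most $3\cdot2^{-p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The actual state $x_t$ is independent of the data and the randomization for time $t$. The passage from $x_t$ to $m_{t+1}$ is therefore a Markov kernel, and so is the addition of $w_{t+1}$. Markov kernels do not increase total variation. Starting from $x_0\sim\N(r_0,I)$, Lemma~\ref{lem:step} and induction give
\[
\TV\big(m_t,\N(0,sI)\big)\le5t\sqrt d\,2^{-p},\qquad 1\le t\le H .
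\]
By Gaussian concentration, $|G|\le\sqrt d+\sqrt{2p}$ except with probability $e^{-p}$. On this event $s|G|^2\le s(2d+4p)\le\eps d$. A union bound shows that the event in \eqref{eq:goal} fails with probability at most $6H^2\sqrt d\,2^{-p}\le\delta$.

The number of queries satisfies
\[
\log n\le O(p^2)+\min\{K\log(d+1),\ d\log(K+1)\}.
\]
Both $\log(d+1)$ and $\log(K+1)$ are $O(p)$. Thus $\log n=O(p^2+pd)$ in all cases, which proves the claim if $d<p$. If $d\ge p$, then $s\ge\beps/6$. This gives $1/\tau=O(p^3L^2/\beps)$ and $K=O(p^5L^2/\beps)$, so that also $\log n=O(p^6L^2/\beps)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Define the unit vectors
\[
\phi(x)=d^{-1/2}(\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d),\qquad \Phi(x)=\phi(x)^{\otimes k},
\]
and let $g(x)=\Theta\Phi(x)$, where $\Theta$ is a $d\times(2d)^k$ matrix of independent standard Gaussian entries. The coordinates of $g$ are independent Gaussian processes with kernel $(d^{-1}\sum_i\cos(x_i-x_i'))^k$.

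We first need a probabilistic Lipschitz constant. As in \cite{Lederer2019}, we obtain it from the supremum of the derivative process. Here we bound the operator norm of the whole Jacobian on a grid and extend the bound by continuity, which avoids any factor of $d$.

\begin{lemma}
\label{lem:lipschitz}
With probability at least $1-1/(8k)$, the map $g$ is Lipschitz with constant $13\sqrt{k\log(2k)}$.
\end{lemma}

\begin{proof}
Let $M=\sup_x\|\nabla g(x)\|_{\op}$, which is finite by periodicity. Bernstein's inequality states that a finite trigonometric sum with real frequencies in $[-\Omega,\Omega]$ has derivative at most $\Omega$ times its supremum norm. Every frequency vector of $g$ has $\ell_1$ norm at most $k$. Applying the inequality along lines to $\ip{u}{\nabla g(\cdot)v}$, for unit vectors $u,v$, gives
\[
\|\nabla g(x)-\nabla g(x')\|_{\op}\le kM\|x-x'\|_\infty .
\]
A grid with $7k$ equally spaced points per coordinate covers the torus with $\ell_\infty$ radius at most $1/(2k)$. Hence $M$ is at most twice the maximum of $\|\nabla g\|_{\op}$ on this grid.

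For every direction $v$, we have $|\partial_v\phi|^2=|v|^2/d$ and $\ip{\phi}{\partial_v\phi}=0$, so $|\partial_v\Phi|^2=k|v|^2/d$. Thus $\nabla g(x)$ has independent $\N(0,k/d)$ entries. The operator norm of a $d\times d$ standard Gaussian matrix exceeds $2\sqrt d+\lambda$ with probability at most $e^{-\lambda^2/2}$ \cite{Davidson2001}. Take $\lambda^2=2d\log(56k^2)$ and a union bound over the $(7k)^d$ grid points. Except with probability $(8k)^{-d}$,
\[
M\le2\sqrt k\left(2+\sqrt{2\log(56k^2)}\right)\le13\sqrt{k\log(2k)} . \qedhere
\]
\end{proof}

The next lemma shows that few observations reveal little about $g$ at a random state.

\begin{lemma}
\label{lem:projection}
Let $k\le cd$ with $c$ sufficiently small. Let $\Pi$ be an orthogonal projection of rank at most $2(d/k)^{k/4}$, and let $X\sim\N(\mu,v^2I)$ with $v\ge4$. Then $\E|\Pi\Phi(X)|^2\le16^{-k}$.
\end{lemma}

\begin{proof}
Write $\phi(X)=\bar\phi+\phi^\circ(X)$, where $\bar\phi=\E\phi(X)$. Then $|\bar\phi|=e^{-v^2/2}\le e^{-8}$ and $|\phi^\circ|\le2$. Expand $\Phi(X)$ into $2^k$ tensor products. The terms with fewer than $k/2$ factors $\phi^\circ$ have total norm at most $2^k\cdot2^ke^{-4k}\le8^{-k}$.

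Consider a term $Y$ with $j\ge k/2$ factors $\phi^\circ$, and let $X'$ be an independent copy of $X$. The inner product $\ip{\phi^\circ(X)}{\phi^\circ(X')}$ is an average of $d$ independent centered variables in $[-2,2]$. Each is dominated in convex order by a uniform variable on $\{-2,2\}$. Khintchine's inequality therefore gives
\[
|\E YY^\top|^2\le\E\ip{\phi^\circ(X)}{\phi^\circ(X')}^{2j}\le(2j-1)!!\,(4/d)^j\le(4k/d)^{k/2}.
\]
Hence $\E|\Pi Y|^2\le\sqrt{\operatorname{rank}\Pi}\,(4k/d)^{k/4}$. By the triangle inequality, these terms contribute at most
\[
2^k\,2^{1/4}(d/k)^{k/16}(4k/d)^{k/8}\le\big(4c^{1/16}\big)^k\le8^{-k}
\]
to $\|\Pi\Phi(X)\|_2$. Altogether $\|\Pi\Phi(X)\|_2\le2\cdot8^{-k}\le4^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $v_0=1$ and $v_j=2^{j+1}\sqrt{\beps}$ for $j\ge1$, so that $v_J^2\ge16\eps$. Let $g_j=\Theta_j\Phi$ be independent copies of $g$, and draw the system
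\[
f(x)=\sum_{j=0}^{J-1}2v_{j+1}\,g_j(4x/v_j).
\]
We have $v_{j+1}/v_j\le4\sqrt{\beps}$ for $j<J$, because $J\ge2$ implies $\beps=1$. By Lemma~\ref{lem:lipschitz} and $J\le k$, with probability at least $7/8$ the map $f$ is Lipschitz with constant $416J\sqrt{\beps k\log(2k)}$. This is at most $L$ for small $c$. A learner satisfying \eqref{eq:goal} therefore succeeds on the random system with probability at least $7/16$. We show that with $n\le(d/k)^{k/4}$ queries it succeeds with probability at most $1/3$.

Let $\mathcal F_{-1}$ be generated by all randomization of the learner, the label noise, and the values of every summand of $f$ at every query. For $t\ge0$, let $\mathcal F_t$ also contain $w_0,\dots,w_t$ and the values of every summand at $x_0,\dots,x_{t-1}$. Both $x_t$ and $u_t$ are $\mathcal F_t$-measurable. Let $\Pi_{j,t}$ project onto the span of the vectors $\Phi(4x/v_j)$, where $x$ ranges over the queries and $x_0,\dots,x_{t-1}$. This projection is $\mathcal F_{t-1}$-measurable. For $t<J$, its rank is at most $n+k\le2(d/k)^{k/4}$.

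Each observation reveals $\Theta_j$ in one direction that is determined by earlier information. By induction and Gaussian conditioning, the rows of the matrices $\Theta_j(I-\Pi_{j,t})$ are independent given $\mathcal F_t$, with laws $\N(0,I-\Pi_{j,t})$. Given $\mathcal F_t$, the excess error $m_{t+1}$ is thus Gaussian with covariance $V_tI$, where
\[
V_t=\sum_{j=0}^{J-1}4v_{j+1}^2\left(1-|\Pi_{j,t}\Phi(4x_t/v_j)|^2\right),
\]
and $x_{t+1}$ is Gaussian with covariance $(1+V_t)I$.

Suppose that $t=0$, or that $1\le t<J$ and $V_{t-1}\ge v_t^2$. Given $\mathcal F_{t-1}$, the vector $4x_t/v_t$ is then an isotropic Gaussian with standard deviation at least $4$. By Lemma~\ref{lem:projection} and Markov's inequality,
\[
|\Pi_{t,t}\Phi(4x_t/v_t)|^2\le3/4
\]
except with conditional probability $\frac4316^{-k}$. This inequality implies $V_t\ge v_{t+1}^2$. By induction, $V_{J-1}\ge16\eps$ except with probability $\frac43k16^{-k}\le1/12$.

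On the event $V_{J-1}\ge16\eps$, we use that a centered ball has the largest probability under an isotropic Gaussian when the mean is zero. This gives
\[
P\left(|m_J|^2\le\eps d\mid\mathcal F_{J-1}\right)\le P\left(|G|^2\le d/16\right)\le1/4 .
\]
The last step is Chebyshev's inequality, since $d\ge1/c\ge10$. The success probability is at most $1/12+1/4=1/3$. This is less than $7/16$, which proves the theorem.
\end{proof}

\end{document}
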